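# One identity determines when in-context learning overtakes memorization in a minimal transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer trained on finitely many tasks can memorize them or learn to read the answer from its context. Nguyen and Reddy explained the outcome as a race between two sub-circuits and derived an approximate law for when in-context learning is acquired. We give a short proof of this law with explicit error terms. Flipping one label yields the exact gradient flow, and differentiating one function along that flow yields the acquisition time. No Gaussian approximation or Taylor expansion of the loss is needed. The acquisition criterion follows, as does the power law for the task diversity threshold under the original assumptions on memorization. The original constant $\sqrt{2\pi}$ turns out to be a sharp lower bound, and the identity supplies the correction to it.

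## 1 Introduction

In-context learning (ICL) lets a trained network answer a query from examples in its input (Brown et al., 2020). On a finite training set it competes with memorization, and the winner depends on the diversity of the data (Chan et al., 2022; Kirsch et al., 2022; Raventós et al., 2023).

Nguyen & Reddy (2024) analyze this competition in a minimal model. An attention head with two parameters $w,\beta$ is added to a multi-layer perceptron (MLP) that memorizes $K$ items. Let $N$ be the context length and $c_1(t)$ the MLP's mean error probability. Their central result is that, starting from $w_0=0$ and small $|\beta_0|$, ICL is acquired at a time $\tau_K$ satisfying

$$
I_K(\tau_K)\approx N\sqrt{2\pi}\,e^{-\beta_0},\qquad I_K(t)=2\int_0^t c_1(t')\,dt'. \tag{1}
$$

The size of $I_K(\infty)$ therefore decides whether ICL appears. With the measured law $I_K(\infty)\sim K^\nu$, this places the transition at $K^*\sim N^{1/\nu}e^{-\beta_0/\nu}$.

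They state (1) as an approximation, not as a formal theorem. Their derivation sums over label counts, symmetrizes the MLP logits, replaces a binomial variable by a Gaussian, and expands the loss twice. It then drops a damping term from the resulting equations and integrates what remains. We know of no other derivation of (1). Related work studies circuit competition in two-layer networks (Gibson et al., 2026; Musat et al., 2026). Two-variable flows for an attention head without a memorizing MLP appear in Zucchet et al. (2025), who estimate the plateau length by linearization, and in Vashisht & Ramaswamy (2026).

**Contributions and outline.** We replace the chain of approximations by two exact computations. The first gives the gradient flow for every $N$ (Section 3.1). The second differentiates Nguyen and Reddy's undamped estimate along the damped flow (Section 3.2). For their reduced equations, this one derivative is essentially the whole proof. A short error estimate extends it to the unexpanded loss (Section 3.3), and the threshold law follows (Section 3.4).

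Our form of (1) contains a correction term. This is necessary: read as an asymptotic equality for $N\to\infty$, (1) is false (Section 4).

## 2 Task formulation

We use the minimal model of Nguyen & Reddy (2024). A context holds $N$ pairs $(x_j,\ell_j)$, with $\ell_j=\pm1$, from a dataset of size $K$. The target $x$ is one of these items, and its label $\ell$ is predicted from the logit

$$
z_{\rm MLP}(x)+w\,\frac{\sum_j e^{\beta x_j\cdot x}\,\ell_j}{\sum_j e^{\beta x_j\cdot x}}.
$$

We keep their idealization of high dimension and $K\gg N$. Exactly one item has $x_j\cdot x=1$. The other $M=N-1$ items have $x_j\cdot x=0$, and their labels are independent fair signs, independent of the target. This is their binomial label model seen from the target, since $\frac{2n}{N}\binom Nn2^{-N}=\binom{M}{n-1}2^{-M}$.

Let $\phi=\ell\,z_{\rm MLP}(x)$ be the MLP's margin, and let $\epsilon_1,\dots,\epsilon_M$ be the other labels multiplied by $\ell$. Put $Z=e^\beta+M$, so that $p=e^\beta/Z$ is the attention on the matching item. Writing $\langle\cdot\rangle$ for expectation and $\sigma$ for the logistic function, the loss is

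$$
\mathcal L=-\langle\log\sigma(y)\rangle,\qquad y=\phi+w\big(p+(1-p)\bar\epsilon\big),\qquad \bar\epsilon=\frac1M\sum_{j=1}^M\epsilon_j. \tag{2}
$$

The $K$ margins may be any continuous functions of time. In particular, they may come from training the MLP jointly with the head. No symmetry between the two classes is assumed. Define

$$
c_1=\langle\sigma(-\phi)\rangle,\qquad c_2=\langle\sigma'(\phi)\rangle/c_1.
$$

Both lie in $(0,1)$, because $\sigma'(x)=\sigma(x)\sigma(-x)$. We consider two dynamics started from $(w_0,\beta_0)$.

**Exact dynamics.** The pair $(w,\beta)$ follows the gradient flow of (2). The acquisition time $\tau_K$ is the first time that $p\ge1/2$. Appendix A.1 confirms that both $w$ and $\beta$ are then large.

**Reduced dynamics.** The pair follows Nguyen and Reddy's approximate equations

$$
\dot w=\frac{c_1}{N}\,(e^\beta-c_2w),\qquad \dot\beta=\frac{c_1}{N}\,we^\beta. \tag{3}
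$$

As in their calculation, $\tau_K$ is then the time at which $\beta$ diverges.

In both cases we set $\tau_K=\infty$ if acquisition does not occur in finite time. Our proof for the exact dynamics does not assume (3).

## 3 Results

### 3.1 Flipping one label gives the exact dynamics

Differentiate (2). By symmetry among the signs, a factor $\bar\epsilon$ multiplying $\sigma(-y)$ can be replaced by $\epsilon_1$ inside the expectation. Hence

$$
\dot w=\big\langle\sigma(-y)\,[\,p(1-\epsilon_1)+\epsilon_1]\big\rangle,\qquad
\dot\beta=wp(1-p)\big\langle\sigma(-y)(1-\epsilon_1)\big\rangle.
$$

We now condition on $\epsilon_1$, which is the usual discrete derivative for random signs (O'Donnell, 2014). Set

$$
h_s=\frac wZ\,(e^\beta+s+\epsilon_2+\dots+\epsilon_M),\qquad G_s=\langle\sigma(-\phi-h_s)\rangle,\qquad -1\le s\le1.
$$

Then $\dot w=pG_{-1}-\frac12(G_{-1}-G_1)$ and $\dot\beta=wp(1-p)G_{-1}$. Writing $G_{-1}-G_1$ as an integral over $s$ gives

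$$
\dot w=a\,(e^\beta-\kappa w),\qquad \dot\beta=a\,(1-p)\,we^\beta, \tag{4}
$$

where

$$
a=\frac{G_{-1}}{Z}>0,\qquad \kappa=\frac1{2G_{-1}}\int_{-1}^1\langle\sigma'(\phi+h_s)\rangle\,ds>0.
$$

If $w\ge0$, then $\sigma'(\phi+h_s)\le\sigma(-\phi-h_s)\le\sigma(-\phi-h_{-1})$, so $\kappa\le1$.

The reduced dynamics also have the form (4), with $(a,\kappa,p)$ replaced by $(c_1/N,c_2,0)$. In both cases $\dot w>0$ when $w=0$. Thus, if $w_0\ge0$, then $w$ stays nonnegative and $\beta$ increases.

The exact solution exists for all time, since $|\dot w|\le1$ and $|\dot\beta|\le|w|$. The reduced solution exists until $\beta$ diverges, since $\dot w\le e^\beta$ when $w\ge0$.

### 3.2 One identity gives the acquisition time

Let

$$
m(w)=\int_0^\infty e^{-wx-x^2/2}\,dx
$$

be the Gaussian Mills ratio. It is positive and decreasing, and $m(0)=\sqrt{\pi/2}$. Integrating the $x$-derivative of the integrand gives $m'=wm-1$. Consequently $\theta=wm(w)$ lies in $[0,1)$ for $w\ge0$.

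**Theorem.** *Let $w_0\ge0$ and $\beta_0\in\mathbb R$, and put $A=2m(w_0)e^{-\beta_0}$. In particular, $A=\sqrt{2\pi}\,e^{-\beta_0}$ when $w_0=0$.*

*(a) If $\tau_K<\infty$, then*

$$
I_K(\tau_K)=N\big(A+\chi\,e^{-2\beta_0}\big)+R,\qquad 0\le\chi\le\sup_t c_2(t)\le1. \tag{5}
$$

*(b) If $\tau_K=\infty$, then $I_K(\infty)\le N\big(A+e^{-2\beta_0}\big)+R$.*

*For the reduced dynamics, $R=0$. For the exact dynamics, $|R|\le N^{1/2+o(1)}$ as $N\to\infty$, uniformly in $K$, in the MLP trajectory, and in $(w_0,\beta_0)$ in a bounded set.*

Since $2m(w_0)=\sqrt2\,\Gamma(\tfrac12,\tfrac12w_0^2)\,e^{w_0^2/2}$, the term $NA$ is exactly Nguyen and Reddy's estimate for general $w_0\ge0$. Small negative $w_0$ is covered in Appendix A.2.

**The identity.** In the spirit of variation of constants, we evaluate their estimate at the current state. Set $\Phi=e^{-\beta}m(w)$. By (4) and $m'=\theta-1$,

$$
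\dot\Phi=-a(1-p)\theta-a(1-\theta)(1-\kappa we^{-\beta}).
$$

Since $awe^{-\beta}=e^{-2\beta}\dot\beta/(1-p)$, this rearranges to

$$
\boxed{\;a\,(1-p\theta)=-\dot\Phi+\frac{\kappa(1-\theta)}{1-p}\,e^{-2\beta}\dot\beta\;} \tag{6}
$$

**Proof for the reduced dynamics.** Put $(a,\kappa,p)=(c_1/N,c_2,0)$ in (6) and integrate:

$$
\frac{I_K(t)}{2N}=\frac A2-\Phi(t)+\int_0^t c_2(1-\theta)\,e^{-2\beta}\dot\beta\,dt'. \tag{7}
$$

The integral lies between $0$ and $\frac12e^{-2\beta_0}\sup c_2$, and $0<\Phi\le m(0)e^{-\beta}$. Letting $t\to\tau_K$ proves both (a) and (b), with

$$
\chi=2e^{2\beta_0}\int_0^{\tau_K}c_2(1-\theta)\,e^{-2\beta}\dot\beta\,dt. \tag{8}
$$

∎

### 3.3 The same identity controls the unexpanded loss

**Proof for the exact dynamics.** It suffices to show that (7) holds up to an error $N^{-1/2+o(1)}$ for every finite $t\le\tau_K$. The conclusion then follows as above, because $\Phi(\tau_K)\le m(0)/M$. Take $N$ large enough that $e^{\beta_0}<\sqrt N<M$.

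We first bound $w$. Since $1+e^\beta/M=1/(1-p)$, equation (4) gives

$$
\frac d{dt}\Big(\beta+\frac{e^\beta}M-\frac{w^2}2\Big)=a\kappa w^2\ge0. \tag{9}
$$

This is the exact form of Nguyen and Reddy's approximate conservation law. Up to time $\tau_K$ we have $e^\beta\le M$, so $w\le W$, where $W^2=w_0^2+2|\beta_0|+2+2\log N$. Put

$$
\delta=We^W/\sqrt N=N^{-1/2+o(1)}.
$$

The functions $\log\sigma(-x)$ and $\log\sigma'(x)$ are 1-Lipschitz. Shifting $\phi$ by $h_s$ therefore changes $\sigma(-\phi)$ and $\sigma'(\phi)$ by a factor between $e^{-|h_s|}$ and $e^{|h_s|}$. Also, $h_s$ is independent of $\phi$, and $|h_s|\le W$.

*The plateau: $e^\beta\le\sqrt N$.* By Cauchy–Schwarz, $\langle|h_s|\rangle\le W(\sqrt N+1+\sqrt M)/M$. Hence $\langle e^{|h_s|}-1\rangle\le e^W\langle|h_s|\rangle=O(\delta)$. It follows that $G_{-1}=c_1(1+O(\delta))$ and $\kappa G_{-1}=c_1c_2(1+O(\delta))$, so

$$
a=\frac{c_1}N\,(1+O(\delta)),\qquad \kappa=c_2\,(1+O(\delta)),\qquad p=O(\delta). \tag{10}
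$$

The left side and the last term of (6) are nonnegative. The last term has integral $O(1)$, and by (6) so does the left side. Substituting (10) and integrating therefore gives (7) with error $O(\delta)$.

*The escape: $\sqrt N\le e^\beta\le M$.* Here $p\le\frac12$, $Z\le2N$ and $G_{-1}\ge e^{-W}c_1$. Thus $c_1/N\le4e^Wa(1-p\theta)$. Over any subinterval of this stage, the right side of (6) integrates to at most $m(0)N^{-1/2}+N^{-1}$. The left side of (7) therefore changes by $O(\delta)$. Its right side changes by $O(N^{-1/2})$, since $e^{-\beta}\le N^{-1/2}$. So (7) continues to hold with error $O(\delta)$. ∎

### 3.4 The transition from memorization to generalization

Take $w_0=0$ and fix $\beta_0$ and $\eta\in(0,1)$. For large $N$, the theorem gives the acquisition criterion:

1. If $I_K(\infty)\ge(1+\eta)N\big(\sqrt{2\pi}e^{-\beta_0}+e^{-2\beta_0}\big)$, then ICL is acquired. This includes the capacity-constrained case $I_K(\infty)=\infty$.
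2. If $I_K(\infty)\le(1-\eta)N\sqrt{2\pi}e^{-\beta_0}$, then ICL is never acquired.

In the second case (7) keeps $\Phi\ge\eta A/4$. Hence $\beta$ stays bounded independently of $N$, and the matching item never receives more than $O(1/N)$ of the attention.

To obtain a threshold in $K$, we adopt Nguyen and Reddy's two inputs about the MLP as hypotheses. First, until acquisition, $c_1$ follows the curve of the MLP trained alone. Second, that curve satisfies $2\int_0^\infty c_1\,dt=CK^\nu$ for some $C,\nu>0$.

The theorem involves $c_1$ only up to $\tau_K$, so the criterion applies with $CK^\nu$ in place of $I_K(\infty)$. ICL is thus absent for $K\le(1-\eta)K_-$ and acquired for $K\ge(1+\eta)K_+$, for large $N$, where

$$
K_-=\Big(\frac{\sqrt{2\pi}}{C}\Big)^{1/\nu}N^{1/\nu}e^{-\beta_0/\nu},\qquad
K_+=\Big(1+\frac{e^{-\beta_0}}{\sqrt{2\pi}}\Big)^{1/\nu}K_-.
$$

For $\beta_0\ge-1$, the ratio $K_+/K_-$ is bounded in terms of $\nu$ alone. This proves $K^*\sim N^{1/\nu}e^{-\beta_0/\nu}$ up to a constant factor. At $\beta_0=0$ and the measured value $\nu\approx0.7$, the ratio is about $1.6$.

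## 4 Analytical validation

We test the sharpness of (5) in three settings, each with $w_0=0$.

**The constant $\sqrt{2\pi}$ cannot be raised.** Let $\phi=\pm L$ with equal probability. Then $c_1=\frac12$, $I_K(t)=t$, and $\chi\le c_2\le2e^{-L}$. So (1) becomes an asymptotic equality as $N,L\to\infty$.

**The correction cannot be dropped.** Let $\phi\equiv0$, which represents an MLP that memorizes nothing. Again $I_K(t)=t$, but now $c_2=\frac12$. Appendix A.3 shows that $1-\frac\pi4-o(1)\le\chi\le\frac12$. For $\beta_0=0$ and large $N$, this gives

$$
2.72\,N\le\tau_K\le3.01\,N,\qquad\text{whereas}\qquad\sqrt{2\pi}<2.51.
$$

The time is linear in $N$, as predicted, but exceeds (1) by between 8% and 20%. These two examples share the same function $I_K$ and the same initial condition. No formula in those data alone can therefore be asymptotically exact.

**The correction explains the second exponential regime.** Nguyen and Reddy obtain the scaling $Ne^{-2\beta_0}$ for $-\beta_0\gg1$ from a separate nullcline argument. In (5), this is the regime in which the second term dominates. Let $\bar c_2$ be the expression (8) with the factor $1-\theta$ removed. Appendix A.4 shows that, up to the error allowed for $R$,

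$$
N\bar c_2e^{-2\beta_0}\le I_K(\tau_K)\le N\bar c_2e^{-2\beta_0}+N\sqrt{2\pi}e^{-\beta_0}. \tag{11}
$$

For $\phi\equiv0$, taking $N\to\infty$ and then $\beta_0\to-\infty$ gives $\tau_K\sim\frac12Ne^{-2\beta_0}$. This confirms their scaling and supplies a factor $\frac12$ absent from their formula.

## 5 Conclusion

The acquisition law of the minimal model follows from one exact gradient computation and the identity (6). Memorization sets the speed of the flow through $c_1$. Label noise in the context damps the flow through $c_2$, and (8) measures the resulting delay.

The theorem concerns gradient flow in the idealized model of Section 2, and its error bound for the exact dynamics is asymptotic in $N$. We have not proved the two hypotheses on the MLP in Section 3.4, which are used only to convert the criterion into a threshold in $K$. We have also not treated the full transformer or the later loss of ICL under regularization.

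## A Appendix

The proof of the theorem does not use this appendix, which verifies the side claims made above. For the reduced dynamics, (9) holds with the term $e^\beta/M$ omitted.

### A.1 Both parameters are large at acquisition

Consider the exact dynamics with $w_0\ge0$. Before $\tau_K$, equation (9) gives $w^2\le w_0^2+2+2(\beta-\beta_0)$, and (4) gives $a\kappa w^2\le2we^{-\beta}\dot\beta$. The right side of (9) therefore has integral $O(1)$, so $w^2=2\beta+O(1)$.

At acquisition, $\beta=\log M$ and $w^2=2\log N+O(1)$. The head's contribution to the margin is then $\frac w2(1+\bar\epsilon)$, which tends to infinity in probability.

### A.2 Small negative $w_0$

Let $-1\le w_0<0$. While $w<0$, equation (4) gives $\dot w\ge ae^\beta$ and $\dot\beta<0$. Equation (9) holds for either sign of $w$, so $\beta_0-w_0^2/2\le\beta\le\beta_0$ during this stage. Hence

$$
\int a\,dt\le|w_0|\,e^{1/2-\beta_0}.
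$$

The proof of (10) applies because $|w|\le1$. This stage therefore contributes $O(N|w_0|)$ to $I_K$.

If $w$ never reaches $0$, then $\tau_K=\infty$ and $I_K(\infty)=O(N|w_0|)$. Otherwise, apply the theorem from the moment $w=0$, when $\beta=\beta_0+O(w_0^2)$. In both cases (a) and (b) hold with $A=\sqrt{2\pi}e^{-\beta_0}$ and an additional error $O(N|w_0|)$.

### A.3 The correction when $\phi\equiv0$

Here $w_0=0$ and $c_2=\frac12$, so $\chi\le\frac12$. The function

$$
1-\theta=-m'(w)=\int_0^\infty xe^{-wx-x^2/2}\,dx
$$

decreases in $w$. Write $\beta=\beta_0+v^2/2$. By (9), $w\le v$ for the reduced dynamics, and $w\le v+o(1)$ at each fixed $v$ for the exact dynamics. Equation (8) and Fatou's lemma give

$$
\liminf_{N\to\infty}\chi\ge\int_0^\infty\!\!\int_0^\infty xv\,e^{-((x+v)^2+v^2)/2}\,dx\,dv.
$$

Substitute $x+v=r\cos\alpha$ and $v=r\sin\alpha$. The right side becomes

$$
\int_0^\infty r^3e^{-r^2/2}\,dr\int_0^{\pi/4}(\cos\alpha-\sin\alpha)\sin\alpha\,d\alpha
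=2\Big(\frac12-\frac\pi8\Big)=1-\frac\pi4.
$$

### A.4 The bounds for strongly negative $\beta_0$

The upper bound in (11) follows from (5) and $\chi\le\bar c_2$. For the lower bound, (4) gives

$$
\frac d{dt}\big(we^{-\beta}\big)=a-a(1-p)w^2-\frac{\kappa e^{-2\beta}\dot\beta}{1-p}\le a-\kappa e^{-2\beta}\dot\beta.
$$

Since $w_0=0$ and $w\ge0$, integration yields $\int_0^t a\,dt'\ge\int_0^t\kappa e^{-2\beta}\dot\beta\,dt'$.

For the reduced dynamics, let $t\to\tau_K$. For the exact dynamics, stop at $e^\beta=\sqrt N$ and apply (10). The omitted part of $\int c_2e^{-2\beta}\dot\beta\,dt$ is at most $1/(2N)$, and $I_K$ is increasing. Hence $I_K(\tau_K)\ge N\bar c_2e^{-2\beta_0}-O(N\delta)$, as required.
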